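# The Minimax Complexity of Selective Layer Fine-Tuning in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In selective layer fine-tuning, each client of a federated system trains only the layers that its budget allows. The convergence theorem of Sun et al. (2024) for this setting has an error floor that depends on the selected layers. Under the same assumptions, we remove the floor and determine how many epochs are needed to reach a given gradient norm. For identical resources and one local step, our upper and lower bounds agree up to universal constants, and the layer-wise gradient diversity enters through its $\ell_{2/3}$ quasi-norm. For arbitrary weights, budgets and numbers of local steps, they agree up to a factor polylogarithmic in the spread of the weights and budgets. This requires an accuracy below an explicit threshold and no client holding more than half of the weight. The upper bound uses a schedule drawn before training. The lower bound holds even if clients and layers are selected with full knowledge of all losses and all future samples.

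## 1 Introduction

Clients in federated learning (FL) can rarely afford to update a whole foundation model. One remedy is to let each client train a few layers, with the choice varying over clients and epochs.

Sun et al. (2024) analyzed this scheme under layer-wise bounds $\sigma_l$ on the gradient noise and $\kappa_l$ on the gradient diversity. Their main theorem contains two persistent errors, one from unselected layers and one from disagreement among the clients' selections. This led them to select layers by local gradient norms. Their theorem leaves open what accuracy is attainable within the budgets, and how much an informed selection can contribute to it.

This paper answers both questions in the worst-case sense.

- **A rate without an error floor.** We give a strategy that respects every budget and converges to stationarity. Its selections do not depend on any observed gradient.
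- **A lower bound for every selection rule.** The bound allows arbitrary query points, arbitrary aggregation and an omniscient selector. In particular, it covers selection by gradient norms.
- **Explicit dependence on the layers.** With identical resources, the complexity has a closed form in $\|\sigma\|_1$, $\|\kappa\|_{2/3}$, $\|\kappa\|_1$ and the Euclidean norms. With heterogeneous resources, it is given by a resource allocation problem.

## 2 Related Works

The closest work is Sun et al. (2024), whose bound is recalled in (1). The theory of biased SGD (Ajalloeian & Stich, 2020) removes the inverse learning rate in front of its error terms, but keeps the floor. Other analyses of partial training include FedPart (Wang et al., 2024), FedPLT (Dabaja & El-Azouzi, 2026) and FedFIbOS (Afzal et al., 2026). FedBCGD+ (Liu et al., 2024) has no floor; its clients train all blocks, compute full local gradients and upload one block. These are upper bounds for particular methods. Non-uniform sampling of blocks or layers is studied in centralized training by Deng et al. (2015) and Gruntkowska et al. (2025).

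For full-model training, lower bounds are known for deterministic, stochastic, federated and finite-sum problems (Carmon et al., 2020; Arjevani et al., 2023; Patel et al., 2022; Peng et al., 2026). Tyurin (2025) treats random sparsification. Acharya et al. (2021) show that adaptive coordinate sampling does not improve worst-case convex rates when the choice is based on past observations. A rule that inspects the current gradient of every layer falls outside that model.

Several of our tools come from earlier work. The estimator uses recursive gradient differences (Nguyen et al., 2017; Fang et al., 2018) on nested scales (Zhou et al., 2018; Arora et al., 2023), with the descent inequality used for PAGE (Li et al., 2021). The one-layer hard instance adapts the weakly biased signs and radially normalized chain of Peng et al. (2026), who credit Jin (2026) with a concurrent use of such signs for bounded noise. Confining the perturbation to the current link follows Arjevani et al. (2023). Eliminating advice by a union bound is a standard device in complexity theory. Our contribution is the joint characterization over layers, clients and budgets, and its validity for arbitrary selection rules.

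## 3 Problem Formulation

**Federated learning.** There are $N$ clients with weights $\alpha_i>0$ summing to one. The objective is
$$f(\theta)=\sum_{i=1}^N\alpha_if_i(\theta),\qquad \theta=(\theta_1,\dots,\theta_L),$$
where $\theta_l$ holds the parameters of layer $l$. Training starts at $\theta^0=0$, and $f(0)-\inf f\le\Delta$. The goal is an output with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$.

**Selective layer fine-tuning in FL.** Layer $l$ has cost $r_l>0$, and client $i$ has budget $R_i\ge\max_lr_l$. A *schedule* specifies a layer set $\mathcal L_i^t$ for every client $i$ and epoch $t<T$. It must satisfy $\sum_{l\in\mathcal L_i^t}r_l\le R_i$, and at most $S\le N$ sets may be nonempty in each epoch.

A participating client makes $\tau$ successive queries. A query at $\theta$ draws a fresh independent sample $\xi$ and returns the stochastic gradients $g_{i,l}(\theta;\xi)$ for $l\in\mathcal L_i^t$.

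**Strategies.** A strategy has two parts, both measurable and possibly randomized.

- The *selector* produces the schedule and a message of $B$ bits. It may depend on the losses, on all samples of all epochs, and on all random seeds.
- The *optimizer* receives the schedule and the message. It chooses each query point from the responses that the query *sees*: those of earlier epochs, and the same client's earlier responses in the current epoch. It computes $\hat\theta$ from all responses.

A strategy is *oblivious* if $B=0$ and its schedule is independent of the losses and samples. Any rule that selects layers during training defines a selector, because the selector can simulate the run. Thus the method of Sun et al. is a strategy. The message can also name the best iterate, so our lower bound applies to their criterion $\min_t\mathbb E\|\nabla f(\theta^t)\|^2$.

## 4 How Often Should Each Layer Be Selected?

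### 4.1 Theoretical Analysis

We use the assumptions of Sun et al., for all $i$, $l$ and $\theta$. The symbols $\lesssim$ and $\asymp$ hide universal constants.

**Assumption 4.1** (Smoothness). Each $\nabla f_i$ is $\gamma$-Lipschitz.

**Assumption 4.2** (Noise). $\mathbb E\,g_{i,l}(\theta;\xi)=\nabla_lf_i(\theta)$, and $\|g_{i,l}(\theta;\xi)-\nabla_lf_i(\theta)\|\le\sigma_l$ almost surely.

**Assumption 4.3** (Diversity). $\|\nabla_lf_i(\theta)-\nabla_lf(\theta)\|\le\kappa_l$.

For $\tau=1$, learning rate $\eta$ and a constant $C_\eta\in(0,1)$, their Theorem 4.7 bounds the squared gradient norm by
$$\frac{2\Delta}{\eta C_\eta T}+\frac{2\gamma\eta\|\sigma\|_2^2}{C_\eta}+\Big(\frac1{\gamma\eta C_\eta}+2\Big)\frac1T\sum_t(\mathcal E_{t,1}+\mathcal E_{t,2}).\tag{1}$$
Here $\mathcal E_{t,1}$ is the squared gradient norm of the unselected layers. The term $\mathcal E_{t,2}$ sums, over the selected layers, $\kappa_l^2$ times the $\chi^2$-divergence of the aggregation weights from $\alpha$. With equal weights, this divergence is at least $N/S-1$. So (1) cannot tend to zero when $S<N$ and all $\kappa_l>0$, whichever layers are trained.

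To state our result, partition the clients into $G$ *tiers* $\mathcal N_1,\dots,\mathcal N_G$. Within a tier, weights must differ by a factor of at most two, and so must budgets. One can always take
$$G\le\Big(1+\log_2\frac{\alpha_{\max}}{\alpha_{\min}}\Big)\Big(1+\log_2\frac{R_{\max}}{R_{\min}}\Big).$$
Tier $u$ has size $N_u$, total weight $\pi_u$ and smallest budget $R_{(u)}$. Put $S_u=\min\{S,N_u\}$ and $K=\gamma\Delta/\epsilon^2$. For a tolerance $e>0$, define
$$a_{u,l}(e)=\frac{\pi_u^2\sigma_l^2}{\tau e^2},\qquad n_{u,l}(e)=\min\Big\{N_u,\frac{\pi_u^2\kappa_l^2}{e^2}\Big\},$$
$$Q_{u,l}(e)=\pi_uK\Big(1+a_{u,l}(e)+\sqrt{n_{u,l}(e)}\Big)+n_{u,l}(e).$$
The quantity $Q_{u,l}(e)$ measures how often tier $u$ must train layer $l$. The budgets convert these counts into epochs through the norm
$$\|b\|_{(u)}=\max_l|b_l|+\frac1{R_{(u)}}\sum_lr_l|b_l|.$$
Our complexity measure is
$$\Lambda=K+\max_u\Lambda_u,\qquad \Lambda_u=\frac1{S_u}\ \inf_{e_l>0,\ \sum_le_l^2\le\epsilon^2}\big\|(Q_{u,l}(e_l))_l\big\|_{(u)}.\tag{2}$$

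Let $C_*$ be a sufficiently large universal constant. We assume throughout that
$$K\min_u\pi_u\ge C_*.\tag{3}$$
The lower bound also requires one of two conditions:

- **(I)** $G=1$ and $\tau=1$;
- **(II)** $\max_i\alpha_i\le1/2$ and $C_*\epsilon\le\min_{u,l}\pi_u\kappa_l$, with $G$ and $\tau$ arbitrary.

The first lemma concerns one layer and a fixed schedule.

**Lemma 4.4.** There is a universal $c_*>0$ with the following property. Assume (I) or (II), and fix $T$, a tier $u$, a layer $l$ and $e\in(0,\epsilon]$. For every integer $d\ge1$, there are a width for layer $l$ and random client losses depending only on $\theta_l$ such that:

1. With probability $1-o(1)$, they satisfy Assumptions 4.1–4.3 and have initial gap at most $\Delta e^2/\epsilon^2$.
2. Add to them any independent random losses of the other layers. Fix a message and a schedule with at most $c_*Q_{u,l}(e)$ pairs $(t,i)$ such that $i\in\mathcal N_u$ and $l\in\mathcal L_i^t$. Then every optimizer has $\|\nabla_lf(\hat\theta)\|\ge2e$ with probability $1-o(1)$.

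Here $o(1)\to0$ as $d\to\infty$, uniformly in the schedule, message, optimizer and other losses.

The proof is in Appendix A.2. The number of schedules does not grow with $d$, which lets us pass from fixed schedules to arbitrary selectors.

**Theorem 4.5.** There are universal constants $C,c>0$ such that the following hold under (3).

**(a)** For all layer widths, an oblivious strategy with at most $CG^3\Lambda$ epochs achieves $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$ on every instance satisfying Assumptions 4.1–4.3.

**(b)** Assume (I) or (II). For every $B$, there are layer widths for which every strategy with at most $c\Lambda$ epochs has $\mathbb E\|\nabla f(\hat\theta)\|^2>\epsilon^2$ on some instance satisfying Assumptions 4.1–4.3.

Part (b) is proved in Appendix A.3 and part (a) in Appendix A.4. For identical resources, (2) can be evaluated. Write $\|x\|_p=(\sum_l|x_l|^p)^{1/p}$, also for $p<1$.

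**Corollary 4.6.** Let $\alpha_i=1/N$, $r_l=1$, $R_i=R$ and $K\ge C_*$. If $\tau=1$, or if (II) holds, the minimax number of epochs is of order
$$\frac{\gamma\Delta}{\epsilon^2}\left(1+\frac L{SR}+\frac{\|\sigma\|_2^2+\|\sigma\|_1^2/R}{S\tau\epsilon^2}+\frac{D_1}S\right)+\frac{D_2}S,\tag{4}$$
both for oblivious and for general strategies. Here
$$D_1=\min\Big\{\sqrt N,\frac{\|\kappa\|_2}\epsilon\Big\}+\frac1R\min_{I\subseteq[L]}\Big\{|I|\sqrt N+\frac{\|\kappa_{I^c}\|_{2/3}}\epsilon\Big\},$$
$$D_2=\min\Big\{N,\frac{\|\kappa\|_2^2}{\epsilon^2}\Big\}+\frac1R\min_{I\subseteq[L]}\Big\{|I|N+\frac{\|\kappa_{I^c}\|_1^2}{\epsilon^2}\Big\}.$$
Moreover, for all $N,\tau,T\ge1$, an oblivious strategy with $T$ epochs achieves
$$\begin{aligned}\mathbb E\|\nabla f(\hat\theta)\|^2\lesssim{}&\frac{\gamma\Delta}T\Big(1+\frac L{SR}\Big)+\sqrt{\frac{\gamma\Delta(\|\sigma\|_2^2+\|\sigma\|_1^2/R)}{S\tau T}}\\&+\left(\frac{\gamma\Delta(\|\kappa\|_2+\|\kappa\|_{2/3}/R)}{ST}\right)^{2/3}+\frac{\|\kappa\|_2^2+\|\kappa\|_1^2/R}{ST}.\end{aligned}\tag{5}$$

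The proof is in Appendix A.5. Two consequences follow.

- The floor in (1) is avoidable under the same budgets. Diversity costs only terms of order $T^{-2/3}$ and $T^{-1}$.
- In the setting of (4), no statistic used for selection can improve the worst-case number of epochs by more than a constant factor.

### 4.2 Layer Selection Strategy

For each tier, choose tolerances $(e_l)$ attaining the infimum in (2) within a factor of two. The server estimates the gradient of $f^{(u)}=\sum_{i\in\mathcal N_u}\alpha_if_i$ through a sequence of *calls* $j=0,1,\dots$ at points $y^0,y^1,\dots$. We describe one tier and abbreviate $a_l=a_{u,l}(e_l)$ and $n_l=n_{u,l}(e_l)$.

**Sample sizes.** Let $h_l$ be the smallest power of two that is at least $\max\{1,\sqrt{n_l}\}$. For $j\ge1$, let $2^{\nu(j)}$ be the largest power of two dividing $j$, and put $j^-=j-2^{\nu(j)}$. Given $\beta\ge1$, set
$$b_l^j=\begin{cases}\lceil\beta(a_l+h_l^2)\rceil,&h_l\mid j,\\ \big\lceil\beta\big(2^{\nu(j)/2}a_l+2^{3\nu(j)/2}h_l^{1/2}\big)\big\rceil,&\text{otherwise}.\end{cases}$$
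If $h_l\mid j$ and $n_l=N_u$, round $b_l^j$ up to a multiple of $N_u$.

**Assignment.** Call $j$ is scheduled as follows.

1. Sort the layers by decreasing $b_l^j$. Cut the list into groups, starting a new group whenever the next layer would raise the cost above $R_{(u)}$.
2. Draw a fresh uniform permutation of $\mathcal N_u$ and repeat it periodically. Give the groups consecutive segments of this sequence, each as long as the largest $b_l^j$ in the group.
3. Process $S_u$ consecutive entries per epoch. These are distinct clients, and each queries its group of layers $\tau$ times at $y^j$.
4. If $j\ge1$, repeat the same assignment at $y^{j^-}$.

**Aggregation.** Let $A_l^j(y)$ be the average of $N_u\alpha_i\,g_{i,l}(y;\xi)$ over the first $b_l^j$ entries of the segment for layer $l$ and over their $\tau$ queries. Set
$$\hat g_{u,l}^j=\begin{cases}A_l^j(y^j),&h_l\mid j,\\ \hat g_{u,l}^{j^-}+A_l^j(y^j)-A_l^j(y^{j^-}),&\text{otherwise}.\end{cases}\tag{6}$$

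> **Algorithm 1: Oblivious selective layer fine-tuning**
>
> Set $\eta=1/(4G\gamma)$, $H=\lceil16GK\rceil$ and $p_u=\lceil1/\pi_u\rceil$. Let $\beta$ be a large universal multiple of $G$.
>
> For $k=0,\dots,H-1$:
> 1. For each tier $u$ with $p_u\mid k$, in turn, perform its call $j=k/p_u$ at $y^j=\theta^k$.
> 2. Set $\hat g^k=\sum_u\hat g_u^{\lfloor k/p_u\rfloor}$ and $\theta^{k+1}=\theta^k-\eta\hat g^k$.
>
> Return a uniformly random one of $\theta^0,\dots,\theta^{H-1}$.

The schedule depends only on the problem constants and the permutations, so it can be drawn in advance.

## 5 Comparisons

**Identical resource scenario.** Suppose $N\ge\|\kappa\|_{2/3}^2/\epsilon^2$, so that the truncations in $D_1$ and $D_2$ are inactive. Flat profiles have $\|\sigma\|_1^2=L\|\sigma\|_2^2$ and $\|\kappa\|_{2/3}=L\|\kappa\|_2$. By (4), any guarantee stated only through total noise and total diversity must therefore pay a factor $L/R$ on these terms. If instead $\sigma_l,\kappa_l\propto l^{-2}$, all the norms of each profile are comparable. One layer per client then gives the same noise and diversity terms as full-model training, up to constants.

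**Heterogeneous resource scenario.** With equal weights, unit costs and $S=N$, the noise part of $\Lambda_u$ is of order
$$\frac{\gamma\Delta}{N\tau\epsilon^4}\,\pi_u^2\Big(\|\sigma\|_2^2+\frac{\|\sigma\|_1^2}{R_{(u)}}\Big).$$
The cost of a tier of weak clients is thus quadratic in its share of the population.

**Selection by gradient norms.** The rule (P1) of Sun et al. maximizes the selected squared local gradient norms minus a disagreement penalty. This rule can stall. Take two equally weighted participating clients, two scalar layers, $R=1$, no noise, and
$$f_{1,2}(\theta)=\pm\kappa_1\theta_1+\tfrac\gamma2(\theta_2-b)^2,\qquad 0<\gamma b<\kappa_1.$$
For every penalty weight, both clients select layer 1 and their updates cancel. The model stays at $0$, where $\|\nabla f\|=\gamma b$.

## 6 Conclusions

We have replaced the error floor of selective layer fine-tuning by a vanishing rate, with a lower bound that covers every selection rule. The upper bound changes the aggregation rule of Sun et al., uses the problem constants, and lets the server choose the clients. The lower bound concerns worst-case losses on wide layers, so it does not exclude gains from informed selection on particular tasks. Removing the factor $G^3$, and determining the complexity when neither (I) nor (II) holds, remain open.

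## References

- Acharya, Canonne, Mayekar, Tyagi (2021). Information-constrained optimization: can adaptive processing of gradients help? arXiv:2104.00979.
- Afzal, Deng, Zhang (2026). FedFIbOS: Fisher importance based optimal submodelling for heterogeneous federated learning. arXiv:2609.19559.
- Ajalloeian, Stich (2020). On the convergence of SGD with biased gradients. arXiv:2008.00051.
- Arjevani, Carmon, Duchi, Foster, Srebro, Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.*
- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Dabaja, El-Azouzi (2026). FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training. arXiv:2605.02337.
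- Deng, Lan, Rangarajan (2015). Randomized block subgradient methods for convex nonsmooth and stochastic optimization. arXiv:1509.04609.
- Fang, Li, Lin, Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Gruntkowska, Maziane, Qu, Richtárik (2025). Drop-Muon: Update less, converge faster. arXiv:2510.02239.
- Jin (2026). Work on lower bounds under bounded noise, as cited in Section 2 of Peng et al. (2026).
- Li, Bao, Zhang, Richtárik (2021). PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*.
- Liu, Shang, Liu, Liu, Li, Gong (2024). FedBCGD: Communication-efficient accelerated block coordinate gradient descent for federated learning. *ACM Multimedia*; arXiv:2603.05116.
- Nguyen, Liu, Scheinberg, Takáč (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
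- Patel, Wang, Woodworth, Bullins, Srebro (2022). Towards optimal communication complexity in distributed non-convex optimization. *NeurIPS*.
- Peng, Tang, Jia (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Sun, Xie, Ding, Li, Zhang (2024). Exploring selective layer fine-tuning in federated learning. arXiv:2408.15600.
- Tyurin (2025). Proving the limited scalability of centralized distributed optimization via a new lower bound construction. arXiv:2506.23836.
- Wang et al. (2024). Why go full? Elevating federated learning through partial network updates. arXiv:2410.11559.
- Zhou, Xu, Gu (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.

## A Complexity Analysis: Full Proofs

### A.1 Useful Lemmas

#### A.1.1 Weak copies of a direction

Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. For $\mu>0$ and $\delta\in(0,1]$, a *$(\mu,\delta)$-copy* of $v$ is obtained by flipping each sign independently with probability $(1-\delta)/2$ and multiplying by $\mu/\delta$. Given $v$, it has mean $\mu v$ and norm $\mu/\delta$.

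**Lemma A.1.** Suppose $m\delta^2\le1/64$. Let $y$, with $\|y\|\le1$, be a function of at most $m$ conditionally independent $(\mu,\delta)$-copies of $v$ and of independent randomness. Then $\mathbb P(\langle v,y\rangle>1/4)\le\exp(-d/128)$.

*Proof.* Let $\mathbb Q$ be the law under which the signs of the copies are uniform and independent of $v$. Under $\mathbb Q$, Hoeffding's inequality bounds the probability of the event by $\exp(-d/32)$. Also,
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le(1+\delta^2)^{md}\le\exp(d/64).$$
The Cauchy–Schwarz inequality gives the claim. ∎

#### A.1.2 A chain of hidden directions

Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Since $\psi\ge0$ and $\psi''$ is bounded, $(\psi')^2\lesssim\psi$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$.

For unit vectors $v_1,\dots,v_M\in\mathbb R^d$, called *links*, and $x=(x_1,\dots,x_M)\in\mathbb R^{Md}$, put
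$$s_k=\langle v_k,\rho(x_k)\rangle,\quad \psi_k=\psi(s_k),\quad\psi_0=1,\quad U_k=\sum_{j\ge k}\psi_j,\quad\chi_k=1-\psi(U_k).$$
For $w,z\in(\mathbb R^d)^M$, define
$$\Phi(x)=\frac{\|x\|^2}8-\sum_{k=1}^M\psi_{k-1}(1+s_k),\qquad P_w(x)=\sum_{k=1}^M\chi_k\psi_{k-1}\langle w_k,\rho(x_k)\rangle,$$
and $\Phi_z=\Phi-P_{z-v}$. Note that $\Phi_z$ is affine in $z$.

**Lemma A.2.** There is a universal $C_0\ge1$ such that:

1. $\|\nabla^2\Phi\|\le C_0$, and each of $|P_w|$, $\|\nabla P_w\|$, $\|\nabla^2P_w\|$ is at most $C_0\max_k\|w_k\|$.
2. If $\max_k\|z_k-v_k\|\le1/(32C_0)$, then $\Phi_z(0)-\inf\Phi_z\le2M$, and $\|\nabla\Phi_z(x)\|\ge1/32$ whenever $s_M\le1/4$.
3. For each $k$, there is a function $\Phi_z^{[k]}$, determined by $z_k$ and $(v_j,z_j)_{j<k}$, with $\nabla\Phi_z(x)=\nabla\Phi_z^{[k]}(x)$ whenever $s_j\le1/4$ for all $j\ge k$.

*Proof.* (1) The map $\rho$ and its first two derivatives are bounded independently of $d$. Each summand of $\Phi$ involves at most two adjacent blocks, so $\|\nabla^2\Phi\|\lesssim1$.

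For $P_w$, assume $\max_k\|w_k\|\le1$ and fix $x$. Only indices with $U_k<1/2$ contribute to the value or the derivatives. If there are any, they form a range $k\ge k_0$, and $\sum_{k\ge k_0}\psi_{k-1}\le3/2$. For these indices, $\|\nabla U_k\|^2\lesssim U_k\le1$, and $\nabla^2U_k$ is block diagonal with bounded blocks. Hence $\chi_k$ has bounded gradient and Hessian.

Put $\omega_k=\psi_{k-1}\langle w_k,\rho(x_k)\rangle$. It depends only on blocks $k-1$ and $k$, and
$$|\omega_k|\le\psi_{k-1},\qquad\|\nabla\omega_k\|^2\lesssim\psi_{k-1},\qquad\|\nabla^2\omega_k\|\lesssim1.$$
For every unit vector $h$, it follows that
$$\sum_{k\ge k_0}|\omega_k|\lesssim1,\qquad\sum_{k\ge k_0}|\langle\nabla\omega_k,h\rangle|\lesssim1,\qquad\sum_{k\ge k_0}|h^\top\nabla^2\omega_k\,h|\lesssim1,$$
where the middle bound uses Cauchy–Schwarz. The product rule for $\sum_k\chi_k\omega_k$ proves the claim.

(2) The gap bound follows from $\Phi(0)=-1$, $\Phi\ge-2M$ and $|P_{z-v}|\le1/32$.

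For the gradient bound, let $k$ be the first index with $s_k<1/2$, so that $\psi_{k-1}=1$. Write $y=x_k$, $s=s_k$ and $q=\sqrt{1+\|y\|^2}$. Then
$$\nabla_{x_k}\Phi=\frac y4-A\Big(\frac{v_k}q-\frac{sy}{q^2}\Big),$$
where $A=1+\psi'(s)(1+s_{k+1})\ge1$ if $k<M$, and $A=1$ if $k=M$. The vector $h=v_k-y/q$ has norm at most 2, and
$$-\langle h,\nabla_{x_k}\Phi\rangle=A\,\frac{1-s^2-s/q^2}q-\frac1{4q}+\frac{(1-s)q}4.$$
If $|s|\le1/2$, the first numerator is at least $1/4$, so the right side is at least $1/8$. If $s<-1/2$, that numerator is nonnegative, so the right side is at least $-1/4+3/8$. Thus $\|\nabla\Phi\|\ge1/16$, while $\|\nabla P_{z-v}\|\le1/32$.

(3) At such an $x$, the functions $\psi_j$ with $j\ge k$ vanish together with their gradients. Replacing them by zero in the formula for $\Phi_z$ therefore preserves the gradient at $x$. Call the resulting function $\Phi_z^{[k]}$. Its summands of index above $k$ vanish. Its two summands of index $k$ combine to $-\psi_{k-1}(1+\langle z_k,\rho(x_k)\rangle)$, in which $v_k$ has cancelled. The remaining summands involve only $(v_j,z_j)_{j<k}$. ∎

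### A.2 Analysis for One Layer: Proof of Lemma 4.4

Write $\pi,a,n,Q$ for the quantities of tier $u$ and layer $l$ at tolerance $e$. A *job* is a pair $(t,i)$ with $l\in\mathcal L_i^t$. Let $J$ be the number of jobs of tier $u$. Set
$$\lambda=64e,\qquad C_1=6\cdot64^2C_0,\qquad C_2=64C_1^2.$$

**Scaling.** Given $W\ge1$, put $\ell=3C_0\lambda W/\gamma$ and $M=\lfloor K/(C_1W)\rfloor$. Draw the links independently and uniformly from $\{\pm d^{-1/2}\}^d$. A query returns the gradient of $\lambda\ell\,\Phi_z(\theta_l/\ell)$. The vectors $z_k$ are specified below, and their randomness is independent across $k$.

Let $\bar z_i$ be the mean of $z$ over the samples of client $i$, and let $\bar z=\sum_i\alpha_i\bar z_i$. The client and global losses are obtained by substituting $\bar z_i$ and $\bar z$ for $z$. Suppose that
$$\|\bar z_{i,k}\|\le W,\qquad\|\bar z_k-v_k\|\le\frac1{32C_0}\qquad\text{for all }i,k.\tag{7}$$
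Lemma A.2 then gives:

- smoothness at most $(\lambda/\ell)C_0(W+2)\le\gamma$;
- initial gap at most $2M\lambda\ell\le Ke^2/\gamma=\Delta e^2/\epsilon^2$;
- diversity at most $2C_0\lambda W\le C_1eW$;
- noise at most $C_0\lambda\max_k\|z_k-\bar z_{i,k}\|$;
- $\|\nabla_lf\|\ge\lambda/32=2e$ wherever $s_M\le1/4$.

**Frontiers.** Treat the output as one more query, made after the last epoch. Assign to each job, and to the output, a deterministic *frontier* in $[M]$. Frontiers in later epochs must be at least as large as those in earlier epochs. Queries and responses inherit the frontier of their job. We will arrange the following property.

> **(F)** For each query with frontier $k$, the responses with frontier $k$ that it sees use as $z_k$ only the zero vector and at most $1/(64\delta^2)$ distinct $(\mu,\delta)$-copies of $v_k$.

We claim that (F) implies $s_M\le1/4$ at the output with probability $1-o(1)$.

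Consider a modified run in which the layer-$l$ response of each job with frontier $k$ is computed from $\Phi_z^{[k]}$. In this run, a query with frontier $k$ is independent of $v_j$ for $j>k$. It depends on $v_k$ only through the copies listed in (F), and that list is deterministic. Responses in other layers add nothing, because they are functions of the query points and of independent randomness.

By Lemma A.1 and a union bound, with probability at least $1-(\tau NT+1)M\exp(-d/128)$, every query with frontier $k$ has $s_j\le1/4$ for all $j\ge k$. On this event, Lemma A.2(3) and induction over the queries show that the modified and true runs coincide. This proves the claim.

We will mostly use *windows of length $m$*. The frontier starts at 1. It increases by one at the end of an epoch if at least $m$ jobs of tier $u$ have occurred since its last increase, or since the start. It stays within $[M]$ if $J<mM$. At its own frontier, a query sees at most $m-1$ earlier jobs of tier $u$, besides its own job.

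We now choose the instance according to the largest of the four terms $\pi Ka$, $\pi K\sqrt n$, $n$ and $\pi K$. That term is at least $Q/4$.

**Case 1: the largest term is $\pi Ka$, and $a\ge C_2$.** Put $\delta=C_1e/(\pi\sigma_l)$, so that $\tau\delta^2=C_1^2/a\le1/64$. In every query, clients of tier $u$ use fresh $(1/\pi,\delta)$-copies of the links. Other clients use $z=0$.

Then (7) holds with $W=1/\pi$ and $\bar z=v$. The noise is at most $2C_0\lambda/(\pi\delta)\le\sigma_l$. The diversity is zero under (I), and at most $C_1e/\pi\le\kappa_l$ under (II). Windows of length $m=\lfloor a/C_2\rfloor$ satisfy (F), since $m\tau\delta^2\le1/64$. Finally, (3) gives $mM\gtrsim\pi Ka\ge Q/4$.

**Case 2: the largest term is $\pi K\sqrt n$, and $n\ge C_2$.** Put $\delta=C_1/\sqrt n$. Each client of tier $u$ receives its own $(1/\pi,\delta)$-copy of each link and uses it in all queries. Other clients use $z=0$. There is no noise.

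Take $W=\sqrt n/(C_1\pi)$. The diversity is at most $e\sqrt n/\pi\le\kappa_l$. Since $\alpha_i\le2\pi/N_u$ in the tier,
$$\mathbb E\|\bar z_k-v_k\|^2\le W^2\sum_{i\in\mathcal N_u}\alpha_i^2\le\frac{2n}{C_1^2N_u}\le\frac2{C_1^2}.$$
This squared norm is an average of $d$ i.i.d. bounded variables whose law does not depend on $d$. Hence $\max_k\|\bar z_k-v_k\|\le2/C_1$ with probability $1-o(1)$, which gives (7).

Windows of length $m=\lfloor n/C_2\rfloor$ satisfy (F). Since $\pi K\sqrt n\ge n$, we have $M=\lfloor\pi K/\sqrt n\rfloor\ge1$. Thus $mM\gtrsim\pi K\sqrt n\ge Q/4$.

**Case 3: the largest term is $n$, and $n\ge C_2$.** Use a single direction $v$ with the client vectors $z_i$ of Case 2, and replace the chain by
$$f_i(\theta_l)=\tfrac\gamma2\|\theta_l\|^2-\lambda\langle z_i,\theta_l\rangle.$$
The diversity is at most $2\lambda W\le\kappa_l$. With probability $1-o(1)$, we have $\|\bar z-v\|\le1/32$, and then the gap is at most $\lambda^2/\gamma\le Ke^2/\gamma$.

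If $J\le n/C_2$, Lemma A.1 gives $\langle v,\hat\theta_l\rangle\le\|\hat\theta_l\|/4$ with probability $1-o(1)$. On both events,
$$\|\nabla_lf(\hat\theta)\|\ge\|\gamma\hat\theta_l-\lambda v\|-\frac\lambda{32}\ge\Big(\frac{\sqrt{15}}4-\frac1{32}\Big)\lambda\ge2e.$$

**Case 4: all remaining situations.** Now $Q\le4C_2\pi K$.

Under (I), every client uses $z=v$, with $W=1$ and windows of length one. There is no noise or diversity. Because $\tau=1$, no query sees a response with its own frontier, so (F) holds. The frontiers stay within $[M]$ if fewer than $M\asymp K$ epochs contain a job.

Under (II), choose disjoint client sets $\mathcal A\subseteq\mathcal N_u$ and $\mathcal B$ with weights $\alpha(\mathcal A),\alpha(\mathcal B)\ge\pi/5$. If $N_u\ge2$, split the tier as evenly as possible. If $N_u=1$, take the tier and its complement. Clients in $\mathcal A$ use $z_k=v_k/\alpha(\mathcal A)$ for odd $k$. Clients in $\mathcal B$ use $z_k=v_k/\alpha(\mathcal B)$ for even $k$. All other vectors $z_k$ are zero. Then (7) holds with $W=5/\pi$, there is no noise, and the diversity is at most $5C_1e/\pi\le\kappa_l$.

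Let $E_t$ count the epochs before $t$ that contain a job of $\mathcal A$. In epoch $t$, give frontier $2E_t+2$ to the jobs of $\mathcal A$ and $2E_t+1$ to the other jobs. Give the output frontier $2E_T+1$. These frontiers are monotone across epochs. Every job has $z_k=0$ at its frontier, so (F) holds. They stay within $[M]$ if $2E_T+2\le M$, where $M\asymp\pi K$ and $E_T\le\min\{J,T\}$.

In all four cases, $J\le c_*Q$ suffices when $c_*$ is small enough and $C_*$ is large enough. ∎

### A.3 Lower Bound: Proof of Theorem 4.5(b)

By adding idle epochs, assume $T=\lfloor c\Lambda\rfloor$. Then $T\le2c\Lambda_u$ for some $u$, or $T\le2cK$. In each case, we first build a random instance that is valid with probability $1-o(1)$ and satisfies
$$\mathbb P\big(\|\nabla f(\hat\theta)\|^2<2\epsilon^2\big)=o(1)\quad\text{for each fixed schedule and message}.\tag{8}$$

**The term $\Lambda_u$.** Suppose $T\le2c\Lambda_u$, with $c<c_*/10$. For each $l$, let $e_l$ be the largest $e\in(0,\epsilon]$ with
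$$c_*Q_{u,l}(e)\ge S_uT\min\Big\{1,\frac{4R_{(u)}e^2}{r_l\epsilon^2}\Big\}.\tag{9}$$
Both sides are continuous. The left side is positive and nonincreasing, while the right side is nondecreasing and tends to zero with $e$. So $e_l$ exists.

If $\sum_le_l^2<\epsilon^2$, then (9) is an equality for every $l$. This gives $c_*\|(Q_{u,l}(e_l))_l\|_{(u)}\le5S_uT$, and hence $c_*\Lambda_u\le5T$, a contradiction. We may therefore scale the $e_l$ down until $\sum_le_l^2=\epsilon^2$, and (9) remains true.

Add independent instances from Lemma 4.4, one per layer, with these tolerances. They act on disjoint blocks and their gaps sum to at most $\Delta$. The sum is therefore valid with probability $1-o(1)$.

Fix a schedule, and let $J_l$ count the jobs of tier $u$ on layer $l$. Feasibility gives
$$J_l\le S_uT,\qquad\sum_lr_lJ_l\le2R_{(u)}S_uT.$$
If $J_l>c_*Q_{u,l}(e_l)$, the minimum in (9) must be its second entry, so
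$$e_l^2<\frac{\epsilon^2r_lJ_l}{4R_{(u)}S_uT}.$$
The sum of $e_l^2$ over such layers is at most $\epsilon^2/2$. By Lemma 4.4, all other layers have $\|\nabla_lf(\hat\theta)\|^2\ge4e_l^2$ with probability $1-o(1)$. This proves (8).

**The term $K$.** Suppose $T\le2cK$. Use the construction of Case 4 in one layer, with $e=\epsilon$, and zero losses in the other layers. Under (II), take $W=4$ and any two disjoint client sets of weight at least $1/4$. Such sets exist: add clients until their weight first reaches $1/4$, at which point it is below $3/4$, and take this set and its complement. Now $M\asymp K$ and every frontier is at most $2T+2$. For small $c$, this proves (8).

**Arbitrary selectors.** Draw all seeds in advance, together with a sample for every epoch, client and local step. On this probability space, consider the run of the optimizer for each fixed schedule and message. There are at most $2^{NLT+B}$ such runs, a number independent of $d$.

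By (8) and a union bound, for large $d$ the following event has probability at least $3/4$: the instance is valid, and all these runs end with $\|\nabla f(\hat\theta)\|^2\ge2\epsilon^2$. The choice of $d$ does not depend on the strategy. Whatever the selector does, the actual run is one of these runs. Averaging over instances gives a valid one with $\mathbb E\|\nabla f(\hat\theta)\|^2\ge3\epsilon^2/2$. ∎

### A.4 Upper Bound: Proof of Theorem 4.5(a)

Fix a tier and let $J_u=\lceil H/p_u\rceil$ be its number of calls. By (3), $H\ge p_u$. Hence $p_uJ_u\le2H$ and $J_u\le2\pi_uH$. Also, $p_u\le2/\pi_u$.

**Number of epochs.** A group together with the first layer $l'$ of the next group has cost above $R_{(u)}$. All these layers have sample size at least $b_{l'}^j$. Summing over groups shows that the segments of call $j$ have total length at most
$$\max_lb_l^j+\frac2{R_{(u)}}\sum_lr_lb_l^j\le2\|b^j\|_{(u)}.$$
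The call therefore takes at most $2\lceil2\|b^j\|_{(u)}/S_u\rceil$ epochs.

Rounding to a multiple of $N_u$ at most doubles a sample size, since it occurs only when $h_l^2\ge N_u$. For $j\ge1$ and $\nu=\min\{\nu(j),\log_2h_l\}$, we thus have
$$b_l^j\le4\beta\big(2^{\nu/2}a_l+2^{3\nu/2}h_l^{1/2}\big).$$
At most $J_u2^{-\nu}$ indices $1\le j<J_u$ are divisible by $2^\nu$. Two geometric sums then give $\sum_{j\ge1}b_l^j\lesssim\beta J_u(a_l+h_l)$. The displayed bound is monotone in $a_l$ and $h_l$, so likewise
$$\sum_{j\ge1}\max_lb_l^j\lesssim\beta J_u\big(\max_la_l+\max_lh_l\big).$$
Finally, $b_l^0\lesssim\beta(1+a_l+n_l)$ and $h_l\le2(1+\sqrt{n_l})$. Since $J_u\lesssim G\pi_uK$,
$$\sum_j\|b^j\|_{(u)}\lesssim\beta G\,\big\|(Q_{u,l}(e_l))_l\big\|_{(u)}.$$
Summing over tiers gives $T\lesssim GK+G^2\sum_u\Lambda_u\lesssim G^3\Lambda$.

**Error of one tier.** Put $\phi_i=N_u\alpha_if_i$, so that $f^{(u)}$ is the uniform average of the $\phi_i$ over the tier. Define
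$$V_{l,s}=\frac1{N_u}\sum_{i\in\mathcal N_u}\|\nabla_l\phi_i(y^{s+1})-\nabla_l\phi_i(y^s)\|^2.$$
Since $N_u\alpha_i\le2\pi_u$,
$$\sum_lV_{l,s}\le4\pi_u^2\gamma^2\|y^{s+1}-y^s\|^2,\qquad\|\nabla_l\phi_i\|^2\le8\pi_u^2\big(\kappa_l^2+\|\nabla_lf\|^2\big).$$
The noise of one entry, averaged over its $\tau$ queries, has second moment at most $4a_le_l^2$.

Any $b$ consecutive entries of the periodic permutation consist of full periods and a uniform sample without replacement. The average of fixed client vectors over these entries is therefore unbiased. Its variance is at most their mean squared norm divided by $b$, and it is zero if $N_u\mid b$.

Let $\zeta_l^j$ be the newly sampled part of (6) minus its conditional mean given all earlier calls. If $h_l\mid j$, then either $n_l=N_u$ and client sampling adds no variance, or $\pi_u^2\kappa_l^2=n_le_l^2\le h_l^2e_l^2$. In both situations,
$$\mathbb E\|\zeta_l^j\|^2\lesssim\frac1\beta\Big(e_l^2+\frac{\pi_u^2}{h_l^2}\mathbb E\|\nabla_lf(y^j)\|^2\Big).\tag{10}$$
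Otherwise, put $\nu=\nu(j)$. Cauchy–Schwarz along the $2^\nu$ steps from $j^-$ to $j$ gives
$$\mathbb E\|\zeta_l^j\|^2\lesssim\frac1\beta\Big(2^{-\nu/2}e_l^2+\frac{2^{-\nu/2}}{h_l^{1/2}}\sum_{s=j^-}^{j-1}\mathbb EV_{l,s}\Big).\tag{11}$$

The error $\hat g_{u,l}^j-\nabla_lf^{(u)}(y^j)$ is the sum of the $\zeta_l$ along $j,j^-,(j^-)^-,\dots$, ending at the first multiple of $h_l$. These terms are martingale differences, so their second moments add.

Each level $\nu$ occurs at most once in such a sequence. The $e_l^2$ terms in (10) and (11) therefore total $O(e_l^2/\beta)$ for each $j$. A term of type (10) occurs in at most $h_l$ sequences, and a term of type (11) in at most $2^\nu$. The intervals $[j^-,j)$ of a fixed level are disjoint, and $\sum_{2^\nu<h_l}(2^\nu/h_l)^{1/2}\lesssim1$. Summing over $j$ and $l$ yields
$$\begin{aligned}\sum_{j<J_u}\mathbb E\|\hat g_u^j-\nabla f^{(u)}(y^j)\|^2\lesssim\frac1\beta\Big(J_u\epsilon^2&+\pi_u^2\gamma^2\sum_{j<J_u-1}\mathbb E\|y^{j+1}-y^j\|^2\\&+\pi_u^2\sum_{j<J_u}\mathbb E\|\nabla f(y^j)\|^2\Big).\end{aligned}\tag{12}$$

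**Combining the tiers.** Let
$$X=\sum_{k<H}\mathbb E\|\nabla f(\theta^k)\|^2,\qquad Y=\sum_{k<H}\mathbb E\|\hat g^k\|^2,\qquad\bar g^k=\sum_u\nabla f^{(u)}\big(\theta^{p_u\lfloor k/p_u\rfloor}\big).$$
Both $X$ and $Y$ are finite, by smoothness and bounded noise. Errors of different tiers are sums of martingale differences from different calls, so they are orthogonal in $L^2$. Each estimate of tier $u$ is used for at most $p_u$ steps, and $\sum_j\mathbb E\|y^{j+1}-y^j\|^2\le p_u\eta^2Y$. Thus (12) gives, for a universal $C'$,
$$\sum_{k<H}\mathbb E\|\hat g^k-\bar g^k\|^2\le\frac{C'G}\beta(H\epsilon^2+X+Y)\le\frac{H\epsilon^2+X+Y}{16},\tag{13}$$
once $\beta\ge16C'G$.

The function $f^{(u)}$ is $\pi_u\gamma$-smooth, and its evaluation point is at most $p_u-1<1/\pi_u$ steps old. By Cauchy–Schwarz,
$$\sum_{k<H}\mathbb E\|\bar g^k-\nabla f(\theta^k)\|^2\le G\sum_u\pi_u^2\gamma^2(p_u-1)^2\eta^2Y\le\frac Y{16}.\tag{14}$$

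**Descent.** Smoothness gives
$$f(\theta^{k+1})\le f(\theta^k)-\frac\eta2\|\nabla f(\theta^k)\|^2-\frac\eta2(1-\gamma\eta)\|\hat g^k\|^2+\frac\eta2\|\hat g^k-\nabla f(\theta^k)\|^2.$$
Sum over $k$ and use (13), (14) and $\gamma\eta\le1/4$:
$$X+\frac34Y\le\frac{2\Delta}\eta+\frac{H\epsilon^2+X}8+\frac Y4.$$
Since $2\Delta/(\eta H)\le\epsilon^2/2$, we conclude that $\mathbb E\|\nabla f(\hat\theta)\|^2=X/H\le5\epsilon^2/7$. ∎

### A.5 Identical Resources: Proof of Corollary 4.6

Take $G=1$. Up to constants, the norm in (2) is $K(1+L/R)$ plus six terms. These are the maximum over $l$, and $1/R$ times the sum over $l$, of each of $Ka_l$, $K\sqrt{n_l}$ and $n_l$.

The six terms can be minimized separately at the loss of a constant factor. Given six feasible tolerance vectors, let $e_l^2$ be the average of their squared $l$-th entries. This vector is feasible, and each term is at most six times its value at its own vector.

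For a nonnegative vector $x$, the infima over $\|e\|_2\le\epsilon$ are
$$\inf\max_l\frac{x_l}{e_l}=\frac{\|x\|_2}\epsilon,\qquad\inf\sum_l\frac{x_l^2}{e_l^2}=\frac{\|x\|_1^2}{\epsilon^2},\qquad\inf\sum_l\frac{x_l}{e_l}=\frac{\|x\|_{2/3}}\epsilon.$$
Hölder's inequality gives the lower bounds. They are attained, or approached, with $e_l$ proportional to $x_l$, $x_l^{1/2}$ and $x_l^{1/3}$, respectively.

In the maxima, the truncation at $N$ commutes with both the maximum and the infimum. In the sums, we also minimize over the set $I$ of truncated layers, whose tolerances can tend to zero. This shows that $\Lambda$ is of order (4), and Theorem 4.5 gives the first claim.

For (5), bound $D_1$ and $D_2$ by dropping the truncations and taking $I=\emptyset$. Let $\epsilon^2$ be a large universal multiple of the right side of (5). If $K\ge C_*$, Theorem 4.5(a) needs at most $T$ epochs. Otherwise return $\theta^0$, which satisfies $\|\nabla f(\theta^0)\|^2\le2\gamma\Delta\le2C_*\epsilon^2$. ∎
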